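# The Price of Monotonicity in Sampling for Sortition

Claude

*Autonomous unpublished manuscript*

## Abstract

Flanigan, Gölz, Gupta, and Procaccia select a sortition panel from self-selected volunteers so that all members of the population have nearly equal chances. Their selection probabilities are also *monotone*: no volunteer's chance drops when another volunteer stays away. We determine how close to proportional the panels of a fair, monotone rule can be.

Let $k$ be the panel size, $\alpha k$ the number of invitations times the lowest participation probability, and $t\ge2$ the number of features, which we hold fixed. We measure the worst-case root-mean-square deviation of a group's seats from its share. Among asymptotically fair monotone rules that know only the population's marginals, the rule of Flanigan et al. is optimal within a factor $2+o(1)$ as $\alpha\to\infty$ and $k/\alpha\to\infty$. This factor tends to $1$ as $t$ grows.

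Given a full census, known participation probabilities, and $\alpha\ge20$, the optimal deviation is $\Theta(\sqrt{k/\alpha}\,(\alpha k)^{-1/(2t)})$, up to an additive constant. If a withdrawal may never unseat another panelist, it is larger by a factor $\sqrt\alpha$. In that case, bounded deviation requires a pool of order $k^t$.

## 1 Introduction

Should your chance of serving on a citizens' assembly fall because a stranger declines her invitation? In a plain lottery, it cannot. Demographic quotas change this. If a young man stays home, the older woman who would have balanced him on the panel may become harder to seat.

Flanigan, Gölz, Gupta, and Procaccia [1] model the whole path from population to panel. Letters go to $r$ random people, recipient $i$ volunteers with probability $q_i$, and $k$ volunteers are selected. Their algorithm selects volunteers with probabilities proportional to $1/q_i$ and rounds these probabilities by the Beck–Fiala method. When $\alpha=r\min_iq_i/k$ is large, all $n$ members of the population reach the panel with probability at least about $k/n$. With high probability, a group entitled to $b$ seats receives $(1\pm\alpha^{-.49})b\pm t$ of them, where $t$ is the number of features.

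That paper suggests that progress in discrepancy theory could tighten these quotas. It closes by likening its guarantee to *population monotonicity*, the axiom that the absence of some agents should not hurt the others. Its selection probabilities in fact satisfy a strong form of this axiom, since removing a volunteer from a pool raises everyone else's.

We show that this property limits how far the quotas can be tightened. For any fixed $\alpha\ge 2$ and $t\ge2$, a monotone rule must, in the worst case, deviate from proportionality by an amount polynomial in $k$, however well it rounds.

### 1.1 Our Techniques and Results

We distinguish three forms of the axiom, from weakest to strongest.

- *End-to-end monotonicity:* An agent's refusal to participate lowers nobody else's overall chance of reaching the panel.
- *Pool monotonicity:* The same holds on every pool.
- *Ex-post monotonicity:* If a volunteer withdraws and the lottery is rerun with the same random seed, all other panelists keep their seats.

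We also distinguish rules that know everyone's features from *census-free* rules, which, like that of [1], know only the size of each group. The table gives the optimal worst-case root-mean-square deviation of an asymptotically fair rule. It holds for fixed $t\ge2$, large $\alpha$, and known $q_i$, up to constant factors and additive constants.

| | End-to-end or pool monotone | Ex-post monotone |
|---|---|---|
| Census-free | $\sqrt{k/\alpha}$ | $\sqrt k$ |
| With a census | $\sqrt{k/\alpha}\,(\alpha k)^{-1/(2t)}$ | $\sqrt k\,(\alpha k)^{-1/(2t)}$ |

The rule of [1] attains the upper-left entry. The lower bounds in the first row need only two binary features. Those in the second row use features whose number of values grows with $\alpha k$, and they hold even for unfair rules. For pool and ex-post monotone rules, we prove the same lower bounds for quotas that need only hold with high probability. The bounds in the left column also survive limited violations of end-to-end monotonicity.

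The lower bounds follow from tracking what happens when one volunteer joins the pool. A monotone rule can make room for her only by taking probability from others. Unless it takes from people who share all her features, some of her groups gain seats. Summed over the pool, these gains force the panel to inherit part of the pool's random imbalance.

A census-free rule cannot always take from people with the same features, because it must use the pool to learn how common each combination is. With a census, the obstacle is that such people may be missing from the pool. Our algorithms therefore pass seats between people who are similar, as measured by a $k$-d tree.

### 1.2 Related Work

The closest earlier result is in the supplementary information of Flanigan et al. [2], which shows that no algorithm satisfying arbitrary given quotas is population monotone. That impossibility concerns worst-case pools and prescribed quotas. It does not say whether the conflict arises on random pools, or how much slack removes it. We know of no earlier quantitative lower bound for this question.

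Later selection algorithms [3, 4] treat the quotas as fixed and pursue other goals. Work on dropouts [5, 6] selects alternates or robust panels. Qualitative conflicts between monotonicity and quotas are familiar from apportionment [7] and from market design [8], where ex-post monotonicity is called substitutability.

Averaging over a random set of agents is a known way to bound cross-monotonic cost sharing [9]. Our ex-post lower bounds adapt the argument behind the O'Donnell–Servedio inequality for decision trees [10].

Our algorithms combine $k$-d trees [11], slot-specific priorities [12], and iterated rounding [13, 14]. Survey statisticians also spread samples along spatial orders [15] and combine spreading with balancing [16]. The exponent $\frac12-\frac1{2t}$ is familiar from geometric discrepancy [17]. The recent $O(\sqrt t)$ Beck–Fiala bound [18] concerns only the additive rounding term, which we do not optimize.

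## 2 Model

**Agents and process.** We use the model of [1]. The population $N$ has $n$ agents and $t$ features. A *group* is a set $g=\{i:f(i)=v\}$ for a feature $f$ and a value $v$. Its proportional share is $b_g=k|g|/n$, and $m$ denotes the number of groups.

A uniformly random set of $r$ agents is invited, and each invited agent $i$ joins $\mathit{Pool}$ independently with probability $q_i>0$. We write $q^*=\min_iq_i$, $\mu=q^*r$, and $\alpha=\mu/k$.

**Rules.** A *rule* draws a seed independently of the pool. From the seed and the pool $P$, it computes marginals $\pi_{i,P}\in[0,1]$ that vanish outside $P$ and sum to $\min(k,|P|)$. It then draws a panel of that size with these marginals. Thus a rule returns a panel on every pool. Let $x_i=\mathbb P[i\in\mathit{Panel}]$.

A rule is *census-free* if it uses only $n,r,k,q^*$, the group sizes, and the names, features, and participation probabilities of the pool members.

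**Monotonicity.** Let $x_i^{-j}$ be the value of $x_i$ when $j$ always declines and the rule is unchanged. The *spillover* of a rule is
$$\frac1k\sum_j\sum_{i\ne j}\big(x_i-x_i^{-j}\big)_+ .$$
Since $\sum_jx_j\approx k$, it measures the probability that others lose per unit of probability that the absent agent gives up.

A rule is *end-to-end monotone* if its spillover is $0$. It is *pool monotone* if $\pi_{i,P\setminus\{j\}}\ge\pi_{i,P}$ for all seeds, all pools, and all $i\ne j$. It is *ex-post monotone* if it is pool monotone and all its marginals are $0$ or $1$.

**Representation.** The *error* of a rule is
$$\mathrm{err}=\max_g\Big(\mathbb E\big(|\mathit{Panel}\cap g|-b_g\big)^2\Big)^{1/2}.$$
A rule has *slack $\Delta$ with failure probability $\delta$* if, with probability at least $1-\delta$ over the seed and the pool, every panel it may draw meets all quotas $b_g\pm\Delta$. This corresponds to the guarantee on good pools in [1].

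**Two baselines.** The *inverse-probability rule* sets $\pi_{i,P}=\min(1,c_P/q_i)$, with $c_P$ chosen to give the correct sum. It then applies the rounding of [1, Lemma 3 and Appendix B], which preserves the marginals and changes each group's seats by at most $t$. This is the algorithm of [1], extended to all pools by the capping suggested there.

The *waiting-list rule* marks each agent with probability $q^*/q_i$. It orders the agents at random, marked ones first, and seats the first $k$ volunteers.

**Proposition 1.** *Both rules are census-free. The inverse-probability rule is pool monotone and has $\mathrm{err}\le(\frac12+o(1))\sqrt{k/\alpha}+t$ as $\alpha\to\infty$. The waiting-list rule is ex-post monotone. For $\alpha\ge2$, it has $\mathrm{err}=O(\sqrt k)$ and $x_i\ge(1-e^{-\mu/8})k/n$.*

By [1, Theorem 1], the inverse-probability rule gives $x_i\ge(1-o(1))k/n$ when $\alpha\to\infty$, the feature-value pairs are fixed, and each group has at least $n/k$ members. All our proofs are in the appendix.

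## 3 Lower Bounds

Call an instance *balanced* if all $q_i$ equal some $q$ and each feature splits $N$ into $V$ groups of equal size. For $t\ge2$, let $J$ be the largest power of two with $J(J+1)/2-1\le t$, and let $\kappa_t=J/(J+2)$. Then $\kappa_t\ge\frac12$, and $\kappa_t=1-O(t^{-1/2})$.

**Theorem 2.** *Fix $t\ge2$, $k$, $r$, $q$, and $\varepsilon>0$, and let $n\to\infty$ through multiples of $J^2$. Suppose that a census-free rule gives every agent $x_i\ge(1-\varepsilon)k/n$ on all balanced instances with $t$ binary features. Put $\varepsilon'=(t+1)\sqrt\varepsilon$.*

*(a) If its spillover is at most $H$ on all these instances, then on one of them*
$$\mathrm{err}\ge\tfrac{\kappa_t}2\,(1-\varepsilon'-4H)\sqrt{k/\alpha}-o(1).$$

*(b) If it is pool monotone and has slack $\Delta$ with failure probability $\delta$ on all these instances, then*
$$\Delta+1\ge\tfrac{\kappa_t}2\,(1-\varepsilon'-4\delta)\sqrt{k/\alpha}-o(1).$$

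*(c) If it is ex-post monotone, both bounds hold with $\sqrt{k/2}$ in place of $\sqrt{k/\alpha}$.*

Take $H=0$, and let $\varepsilon\to0$, $\alpha\to\infty$, and $k/\alpha\to\infty$. By Proposition 1, no such rule improves on the worst-case error of [1] by more than a factor $1/\kappa_t+o(1)$.

**Theorem 3.** *For every $t\ge2$ and $0\le H<t-1$, there is a constant $c>0$ with the following property. For all $k,r,q$ with $\alpha\ge2$, there is a balanced instance with $t$ features and groups of size at least $n/k$ on which the following hold, even for rules that know the entire instance.*

*(a) Every rule with spillover at most $H$ has*
$$\mathrm{err}\ge c\sqrt{k/\alpha}\;(\alpha k)^{-1/(2s)}-1,\qquad s=\lceil t/(1+H)\rceil .$$

*(b) For $H=0$, the same bound holds for the slack of every pool monotone rule with failure probability at most $1/(4t)$.*

*(c) For $H=0$ and ex-post monotone rules, both bounds hold with $\sqrt k$ in place of $\sqrt{k/\alpha}$.*

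In particular, for fixed $\alpha$ and $t$, a rule with error $k^{o(1)}$ on all instances must have worst-case spillover at least $t-1-o(1)$. An agent who stays home then costs other people, on average, about $t-1$ times the chance she gives up, or more.

### 3.1 Part I: Responsive Rules Fluctuate

Fix a balanced instance. Define two vectors indexed by groups:
$$Y_g(P)=\sum_{i\in g}\pi_{i,P}-b_g,\qquad a_g(j)=\mathbf 1\{j\in g\}-1/V .$$
For every agent $j$, we have $\|a(j)\|^2=\tau:=t(1-1/V)$.

Let $j$ be a uniformly random agent. Let $Q$ consist of the volunteers among $r-1$ recipients drawn from $N\setminus\{j\}$, and write $Q+j=Q\cup\{j\}$. For any function $\Phi$,
$$\mu\,\mathbb E\,\Phi(Q+j,j)=\mathbb E\sum_{i\in\mathit{Pool}}\Phi(\mathit{Pool},i).\tag{1}$$
The *responsiveness* of a rule is
$$\mathcal R=\mu\,\mathbb E\,\langle Y(Q+j)-Y(Q),\,a(j)\rangle .$$

**Lemma 4.** *Let $n\to\infty$ with $t,V,k,r,q$ fixed. Every rule satisfies*
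$$\mathcal R\le t\sqrt{(V-1)\mu}\cdot\mathrm{err}+o(1).$$
*A pool monotone rule with slack $\Delta$ and failure probability $\delta$ satisfies*
$$\mathcal R\le t\sqrt{(V-1)\mu}\,(\Delta+1)+t\delta k+o(1).$$
*For ex-post monotone rules, $\mu$ can be replaced by $2k$ under both square roots. The $o(1)$ terms are uniform over rules and balanced instances.*

### 3.2 Part II: Monotone Rules Are Responsive

For $i\ne j$, let $\ell_i=\pi_{i,Q}-\pi_{i,Q+j}$ be what $i$ loses when $j$ arrives. Let $e=\pi_{j,Q+j}-\sum_i\ell_i\in\{0,1\}$ be the change in panel size. If $\mathrm{dist}(i,j)$ counts the features on which $i$ and $j$ differ, then $\sum_{g\ni i}a_g(j)=\tau-\mathrm{dist}(i,j)$. Hence
$$\langle Y(Q+j)-Y(Q),a(j)\rangle=e\tau+\sum_{i\ne j}\ell_i\,\mathrm{dist}(i,j).\tag{2}$$

Let $\bar\ell_{ij}=\mathbb E[\ell_i\mid j]$ and $\mathrm{harm}(j)=\sum_{i\ne j}(-\bar\ell_{ij})_+$. Since $x_i^{-j}-x_i=(\mu/n)\bar\ell_{ij}$, spillover at most $H$ means that
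$$\mu\,\mathbb E\,\mathrm{harm}(j)\le Hk.\tag{3}$$

For a monotone rule, the terms of (2) therefore cannot cancel in expectation. It remains to show that much of the loss falls on agents who differ from $j$. For Theorem 2, we hide the correlations between features, so that fairness forces the rule to move seats between feature vectors. For Theorem 3, we take $V$ just large enough that $j$ rarely has a close match in the pool.

## 4 Sampling Algorithms

With a census, the case $H=0$ of Theorem 3 can be matched by rules that are almost exactly fair.

**Theorem 5.** *Let $t\ge2$ and $\alpha\ge20$. Suppose that we know all agents' features, $q^*$, and the pool members' $q_i$. There are a pool monotone rule $\mathsf A$ and an ex-post monotone rule $\mathsf B$, both running in time polynomial in $n$ and $m$, that give every agent*
$$x_i\ge(1-e^{-\alpha k/20})\,k/n.$$
*For an absolute constant $C$, each has $\mathrm{err}\le C(t+\sigma)$, where, respectively,*
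$$\sigma_{\mathsf A}=\sqrt{k/\alpha}\,(\alpha k)^{-1/(2t)},\qquad\sigma_{\mathsf B}=\sqrt k\,(\alpha k)^{-1/(2t)}.$$
*For every $\delta\in(0,1)$, each has slack $C(t+\sigma)\log^4(2m/\delta)$ with failure probability $\delta+e^{-\alpha k/20}$.*

We describe the rules for $n=kB$ with $B$ an integer. Appendix C.4 removes this assumption.

### 4.1 Algorithm Part I: Ordering the Population

Given a cyclic order of $N$, a *switch* of $g$ is a position $x$ such that exactly one of $x$ and $x+1$ belongs to $g$.

**Lemma 6.** *For $t\ge2$, one can efficiently order $N$ so that, for every group and every integer $1\le\ell\le n$, the group's switches are covered by $O((n/\ell)^{1-1/t})$ intervals of length at most $\ell$.*

Cut this order into $k$ *blocks* of $B$ consecutive agents, one block per seat. We regard the blocks as arranged in a cycle, and each block as a small cycle of its own.

The seed labels each agent $i$ independently: *primary* with probability $q^*/(4q_i)$, *reserve* with the same probability, and unlabeled otherwise. It also contains a uniformly random priority order. From now on, "primaries" and "reserves" are the pool members with these labels.

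### 4.2 Algorithm Part II: Filling the Seats

Each block $u$ receives a *pointer* $y_u$, which is a position in the block. Seat $u$ ranks the volunteers as follows:

1. the primaries of block $u$, in cyclic order starting at $y_u$;
2. the reserves of blocks $u,u+1,\dots$, by priority within each block;
3. everyone else, by priority.

Seats $1,\dots,k$ in turn take their highest-ranked unseated volunteer.

Rule $\mathsf B$ includes the pointers in its seed. Each pointer is uniform in its block, and the pointers are coordinated by the next lemma to balance the expected composition of the panel. Rule $\mathsf A$ averages the marginals of $\mathsf B$ over the pointers and rounds only after seeing the pool. Appendix C.3 specifies both roundings.

**Lemma 7** (after [13, 14])**.** *Let $y\in[0,1]^X$ have an integer sum on each part of a partition of $X$. Let $v(x)$, for $x\in X$, be nonnegative vectors with $\|v(x)\|_1\le T$. One can efficiently sample $\hat y\in\{0,1\}^X$ with mean $y$, with the same sum on each part, and with $\|\sum_x(\hat y_x-y_x)v(x)\|_\infty\le2T$.*

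## 5 Discussion

Without monotonicity, our hard instances become easy. On the two-feature instances used for Theorem 2, with $k$ even and $\alpha$ large, draw $k/2$ volunteers and pair each with a volunteer who differs in both features. With high probability, the panel is exactly proportional.

On the instances of Theorem 3, fill each seat by picking a random feature and two fresh volunteers, and seating the one whose value is less represented so far. Each feature then follows the $(1+\beta)$-choice process with $\beta=1/t$, whose deviations are $O(\log k)$ for fixed $t$ [19].

Our lower bounds have two limitations. They are worst-case statements about populations much larger than $r$, and the constants in Theorem 3 are too small to matter at today's panel sizes. They also do not apply to the weaker property stated at the end of [1], which compares each willing agent's chance only with $k/n$.

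We leave open the logarithmic gap for slack, and whether Theorem 3(a) is tight when $s<t$.

## Broader Impact

An organizer may wish to promise that no selected person will lose her seat because someone else withdraws. Our results quantify the worst-case cost of that promise when the panel depends only on the seed and the remaining volunteers. They do not cover replacement procedures that depend on the history of withdrawals. Our algorithms also use joint demographic data, which may be unavailable or sensitive.

# Appendix

We use Chernoff bounds also for sampling without replacement [20].

## A Supplementary Material for Section 2

**Proof of Proposition 1.** Take $c_P$ minimal. If $|P|>k$, removing a volunteer cannot decrease $c_P$. If $|P|\le k$, everyone is seated. Hence the inverse-probability rule is pool monotone.

Fix a group $g$, put $\theta=|g|/n$, and let
$$Z=\sum_{j\in\mathit{Pool}}\frac1{q_j},\qquad D=\sum_{j\in\mathit{Pool}}\frac{\mathbf 1\{j\in g\}-\theta}{q_j}.$$
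View $D$ as a sum over the $r$ letters. Each term has second moment at most $1/(4q^*)$, and the product of two distinct terms has mean $-\theta(1-\theta)/(n-1)\le0$. Thus $\mathbb ED^2\le r/(4q^*)$.

With probability at least $1-e^{-\sqrt\mu/2}$, we have $Z\ge(1-\mu^{-1/4})r$. For large $\alpha$, no marginal is then capped, and $\sum_{i\in g}\pi_{i,\mathit{Pool}}-b_g=kD/Z$. The second moment of the left-hand side is therefore at most
$$\frac{k^2}{4\mu(1-\mu^{-1/4})^2}+k^2e^{-\sqrt\mu/2}=\Big(\frac14+o(1)\Big)\frac k\alpha .$$
Rounding adds at most $t$ to the error.

The waiting-list rule follows a fixed ranking, so it is ex-post monotone. With probability at least $1-e^{-\mu/8}$, there are at least $k$ marked volunteers. Conditioned on this, the panel is a uniform $k$-subset of $N$. This gives the fairness bound and $\mathrm{err}^2\le k/4+k^2e^{-\mu/8}=O(k)$. ∎

## B Supplementary Material for Section 3

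### B.1 Proof of Lemma 4

Fix the seed. For a function $\varphi$ from pools to $[-k,k]^m$, let
$$\mathcal R(\varphi)=\mu\,\mathbb E\langle\varphi(Q+j)-\varphi(Q),a(j)\rangle .$$
Drawing recipients with replacement changes their law by at most $r^2/n$ in total variation. In Steps 1 and 2 we therefore draw with replacement, at a uniform cost of $o(1)$.

**Step 1: General rules.** Let $\xi_u$ be the volunteer produced by letter $u$, or $\bot$ if its recipient declines, and set $a(\bot)=0$. The vectors $a(\xi_u)$ are independent and centered. Also, $\mathbb E\langle\varphi(Q),a(j)\rangle=0$. By symmetry between letters and Cauchy–Schwarz,
$$\mathcal R(\varphi)=\mathbb E\Big\langle\varphi(\mathit{Pool}),\sum_ua(\xi_u)\Big\rangle\le\sqrt{\mu\tau\;\mathbb E\|\varphi(\mathit{Pool})\|^2}.\tag{4}$$

**Step 2: Ex-post monotone rules.** Let $K(P)$ be the panel chosen from $P$, and suppose that $\varphi(P)$ depends only on $K(P)$. Let $\tilde\xi_u=\xi_u$ if $\xi_u\in K(\mathit{Pool})$, and let $\tilde\xi_u=*$ otherwise.

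Consider a possible value of $\tilde\xi$, with panel $A$. We claim that it occurs exactly when the unstarred letters have their prescribed outcomes and each starred letter has an outcome in
$$\{\bot\}\cup\{j\notin A:j\notin K(A+j)\}.$$
Indeed, if $K(P)=A$ and $j\in P\setminus A$, then $|A|=k$, and monotonicity gives $K(A+j)=A$. Conversely, an agent rejected from $A+j$ is rejected from every larger pool. So $K(P)\subseteq A$, and equality follows by comparing sizes.

The $\xi_u$ are thus independent given $\tilde\xi$. Put $U_u=\mathbb E[a(\xi_u)\mid\tilde\xi]$. For $u\ne u'$, it follows that
$$\mathbb E\langle U_u,U_{u'}\rangle=\mathbb E\langle a(\xi_u),a(\xi_{u'})\rangle=0.$$
It also follows that $U_u=\mathbb E[a(\xi_u)\mid\tilde\xi,\xi_{-u}]$, where $\xi_{-u}$ denotes the other outcomes.

Fix $\xi_{-u}$, and let $w$ be the conditional probability that $\xi_u$ is on the panel. In that case, $U_u=a(\xi_u)$. All other outcomes of $\xi_u$ give the same panel, and hence the same $\tilde\xi$. On them, $U_u$ is the mean of $a$ over those outcomes. Since $a(\xi_u)$ is centered, this mean has norm at most $\sqrt\tau\min(1,w/(1-w))$. Hence $\mathbb E[\|U_u\|^2\mid\xi_{-u}]\le2\tau w$.

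The expected number of letters whose outcome is on the panel is at most $k+o(1)$. So $\mathbb E\|\sum_uU_u\|^2\le2k\tau+o(1)$. Because $\varphi(\mathit{Pool})$ is a function of $\tilde\xi$, we may replace $a(\xi_u)$ by $U_u$ in (4). This replaces $\mu$ by $2k$ in the bound.

**Step 3: Error.** Take $\varphi=Y$ and average over seeds. By Jensen's inequality, $\mathbb E\|Y(\mathit{Pool})\|^2\le tV\,\mathrm{err}^2$. Since $\tau\cdot tV=t^2(V-1)$, the error bounds follow.

**Step 4: Slack.** Let the rule be pool monotone, and let $\varphi_g$ be $Y_g$ clipped to $[-\Delta-1,\Delta+1]$. Then $\|\varphi\|^2\le tV(\Delta+1)^2$.

The increment $Y_g(Q+j)-Y_g(Q)$ lies in $[0,1]$ if $j\in g$ and in $[-1,0]$ otherwise. Clipping preserves these signs, so $\langle\varphi(Q+j)-\varphi(Q),a(j)\rangle\ge0$ always.

If $\|Y(Q+j)\|_\infty\le\Delta$, clipping changes no increment. Otherwise, the unclipped inner product is at most $t\,\pi_{j,Q+j}$ by (2). By (1), these cases contribute at most $t\delta k$ to $\mathcal R$. Hence $\mathcal R$ is at most $t\delta k$ plus the average of $\mathcal R(\varphi)$ over seeds. Steps 1 and 2 finish the proof. ∎

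### B.2 Proof of Theorem 2

We may assume that $\varepsilon'<1$.

**Features.** Write $J=2^h$. Each agent has a *type* $z\in\mathbb F_2^{2h}$. For $w\in\mathbb F_2^{2h}$, let $\chi_w(z)=(-1)^{w\cdot z}$. We write $\chi_w(i)$ for its value at $i$'s type. Using the standard bent function $\omega(w)=w_1w_2+\dots+w_{2h-1}w_{2h}$, define
$$S=\{w:\omega(w)=1\},\qquad F=\{w\ne0:\omega(w)=0\}.$$
The sum $\sum_w(-1)^{\omega(w)}\chi_w(z)$ is a product of $h$ factors $\pm2$, and it equals $J$ at $z=0$. Thus $|S|=J(J-1)/2$ and $|F|=J(J+1)/2-1$. In particular,
$$|S|/|F|=\kappa_t,\qquad J^2\le4|S|,\qquad|S|+2\le t+1.$$
The features are the $\chi_w$ with $w\in F$. Any remaining features duplicate one of these, and we ignore them when defining $\mathcal R$ and applying Lemma 4.

For $X\in\{S,F\}$, let $c_X(z)=\sum_{w\in X}(1-\chi_w(z))$. For $z\ne0$, we have $c_S(z)+c_F(z)=J^2$ and $c_S(z)=|S|\pm J/2\le J^2/2$. So, for all $z$,
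$$0\le c_S(z)\le c_F(z)\le J^2.\tag{5}$$

**Instances.** Let $\eta=\sqrt\varepsilon$. For $\rho\in[-\eta,\eta]^S$, put
$$\psi_\rho(z)=1+\sum_{w\in S}\rho_w\chi_w(z)\ \ge\ 1-|S|\eta\ >\ 0 .$$
To build an instance, round each $\rho_w$ toward zero to a multiple of $J^2/n$, and create $n\psi_\rho(z)/J^2$ agents of type $z$. Assign the names $1,\dots,n$ uniformly at random. By orthogonality of characters, every such instance is balanced, and $\chi_w$ has population mean $\rho_w+o(1)$ for $w\in S$.

**Fairness forces a response.** Let $W_w(P)=\sum_i\pi_{i,P}\chi_w(i)$, averaged over seeds. Since the rule is census-free, $W_w$ is the same function of the pool's names and types on all these instances.

Up to total variation $o(1)$, uniformly in $\rho$, the recipients have independent uniform names and independent types of law $\psi_\rho/J^2$. Let $G_w(\rho)$ be the mean of $W_w(\mathit{Pool})$ in this independent model, setting $W_w=0$ if a name repeats. It is a polynomial in $\rho$.

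The numbers $x_i-(1-\varepsilon)k/n$ are nonnegative and sum to at most $\varepsilon k$. Hence, for $w\in S$,
$$|G_w(\rho)-(1-\varepsilon)k\rho_w|\le\varepsilon k+o(1).$$
By integrating in $\rho_w$, the average of $\partial G_w/\partial\rho_w$ over the cube is at least
$$(1-\varepsilon-\varepsilon/\eta)k-o(1)\ge(1-2\eta)k-o(1).$$

On the other hand, differentiating the product measure gives
$$\frac{\partial G_w}{\partial\rho_w}=\mu\,\mathbb E\left[\big(W_w(Q+j)-W_w(Q)\big)\frac{\chi_w(j)}{\psi_\rho(j)}\right].$$
Here we could subtract $W_w(Q)$ because $\chi_w(j)/\psi_\rho(j)$ is centered and independent of $Q$.

On a fixed instance, define
$$T_X(j)=\sum_{w\in X}\chi_w(j)\,\mathbb E[W_w(Q+j)-W_w(Q)\mid j].$$
Sum the derivative bound over $w\in S$ and return to the true sampling model. We find a value of $\rho$ and an assignment of names for which
$$\mu\,\mathbb E[T_S(j)/\psi_\rho(j)]\ge(1-2\eta)|S|k-o(1).\tag{6}$$
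Fix this instance.

**Monotonicity transfers the response to the features.** Let $z_i$ be the type of $i$, and let $\bar e_j=\mathbb E[e\mid j]\ge0$. As in (2),
$$T_X(j)=|X|\,\bar e_j+\sum_{i\ne j}\bar\ell_{ij}\,c_X(z_i+z_j).$$
Let $T^+(j)=|F|\bar e_j+\sum_{i\ne j}(\bar\ell_{ij})_+\,c_F(z_i+z_j)$, which is nonnegative. By (5),
$$T_S(j)\le T^+(j)\le T_F(j)+J^2\,\mathrm{harm}(j).$$
For binary features, $2\mathcal R=\mu\,\mathbb ET_F(j)$. Combining these facts with (3) and (6) yields
$$2\mathcal R\ge(1-|S|\eta)(1-2\eta)|S|k-J^2Hk-o(1)\ge(1-\varepsilon'-4H)|S|k-o(1).$$

Now apply Lemma 4 with $V=2$ and $|F|$ features. Since $k/\sqrt\mu=\sqrt{k/\alpha}$, this gives (a). For (b), set $H=0$ and use $2|F|\delta\le4|S|\delta$. For (c), use $k/\sqrt{2k}=\sqrt{k/2}$. ∎

### B.3 Proof of Theorem 3

We have $2\le s\le t$. Put $d=t-s+1$ and $\gamma=d-(s-1)H$. The definition of $s$ gives $\gamma>0$.

Let $V=\lceil C_0\mu^{1/s}\rceil$, where $C_0\ge t$ depends only on $t$ and $H$ and is large enough that
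$$t\mu\binom tsV^{-s}\le\gamma/4.$$
For small enough $c$, the claims are vacuous unless $V\le k$ and $te^{-\mu/8}\le\gamma/4$. We therefore assume both. The population contains equally many agents with each feature vector in $[V]^t$, and $n$ is large.

Call $i$ *close* to $j$ if they agree on at least $s$ features, that is, if $\mathrm{dist}(i,j)<d$. Since $V\ge t$, we have $\tau\ge t-1\ge d$. So (2) is at least
$$d\,\pi_{j,Q+j}+\sum_{i\ne j}\ell_i\,(\mathrm{dist}(i,j)-d).$$
We bound the contributions to $\mathcal R$ in three parts.

- By (1), the first term contributes $d\,\mathbb E|\mathit{Panel}|\ge dk(1-e^{-\mu/8})\ge dk-\gamma k/4$.
- If $i$ is not close to $j$, then $0\le\mathrm{dist}(i,j)-d\le s-1$. By (3), these agents contribute at least $-(s-1)Hk$.
- If $i$ is close to $j$, her term is at least $-d\,\pi_{i,Q}$. Given $Q$ and the seed, $j$ is uniform on $N\setminus Q$. So $j$ is close to a given $i\in Q$ with probability at most $\binom tsV^{-s}+o(1)$. As $\sum_i\pi_{i,Q}\le k$, these agents contribute at least $-\gamma k/4-o(1)$.

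Altogether, $\mathcal R\ge\gamma k/2-o(1)$. For large $n$, Lemma 4 gives $\mathrm{err}\ge\gamma k/(3t\sqrt{V\mu})$, which proves (a).

For $H=0$, we have $s=t$ and $\gamma=1$. If $\delta\le1/(4t)$, Lemma 4 gives $\Delta+1\ge k/(5t\sqrt{V\mu})$, which proves (b). For ex-post monotone rules, $\sqrt{V\mu}$ becomes $\sqrt{2Vk}$ in both bounds, which proves (c). ∎

## C Supplementary Material for Section 4

In this appendix, $C$ denotes an absolute constant that may change from line to line.

### C.1 Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** For each feature $f$, fix a linear order of $N$ in which the groups of $f$ are intervals. Build a binary tree by repeatedly splitting at the median, cycling through these $t$ orders, until the nodes are singletons. Order $N$ by the leaves.

Fix an initial segment of the order for $f$. Call a node *cut* if it has agents both inside and outside the segment. Only cut nodes have cut children, and a node split according to $f$ has at most one. So at most $2^{h-\lfloor h/t\rfloor}$ nodes of depth $h$ are cut. A group $g$ is the difference of two initial segments. Hence at most $4\cdot2^{h(1-1/t)}$ nodes of depth $h$ are *mixed*, meaning that they meet both $g$ and its complement.

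Let $h=\lceil\log_2(n/\ell)\rceil$, so that nodes of depth $h$ have at most $\ell$ agents. For each switch $x<n$, the lowest common ancestor of $x$ and $x+1$ is mixed. Each node of depth less than $h$ is this ancestor for at most one switch. All other switches $x<n$ lie in mixed nodes of depth $h$. The bounds for depths up to $h$ form a geometric series with ratio at least $\sqrt2$, whose sum is $O((n/\ell)^{1-1/t})$. ∎

**Proof of Lemma 7.** Suppose that $n'>0$ entries of the current vector are fractional. A part containing one of them contains at least two, so there are at most $n'/2$ such parts. Call a coordinate $g$ *heavy* if the sum of $v_g(x)$ over fractional $x$ exceeds $2T$. Fewer than $n'/2$ coordinates are heavy.

Hence some nonzero direction, supported on the fractional entries, preserves all part sums and all heavy coordinates. Move forward or backward along it until another entry becomes integral, with probabilities that preserve the mean, and repeat. Once a coordinate is no longer heavy, it changes by at most $2T$ in total. ∎

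### C.2 Passing to Independent Labels

Let $p=\mu/(4n)$ and $\lambda=pB$. We use only that $\alpha/5\le\lambda\le\alpha/4$, so that $\lambda\ge4$. Let $\mathbb P_0$ be the law under which each agent is independently a primary with probability $p$, a reserve with probability $p$, and neither otherwise.

**Lemma 8.** *The true law of the sets of primaries and reserves has density at most $e^2$ with respect to $\mathbb P_0$.*

*Proof.* Under both laws, the labeled volunteers form a uniform set given their number, and their labels are fair coin flips. With $\Lambda=\mu/2$, this number has law $\mathrm{Bin}(r,\Lambda/r)$ in the true model and $\mathrm{Bin}(n,\Lambda/n)$ under $\mathbb P_0$.

For an integer $s\le r$ and a real $x\ge r\ge2\Lambda$, let $\beta(x)=\binom xs(\Lambda/x)^s(1-\Lambda/x)^{x-s}$. Then
$$(\log\beta)'(x)=\sum_{i=0}^{s-1}\frac1{x-i}+\log\Big(1-\frac\Lambda x\Big)+\frac{\Lambda-s}{x-\Lambda}\ \ge\ -\log\frac{1-s/(x+1)}{1-\Lambda/x}+\frac{\Lambda-s}{x-\Lambda}.$$
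Using $-\log y\ge1-y$, this is at least $-s/((x+1)(x-\Lambda))\ge-2r/x^2$. Integrating from $r$ to $n$ gives $\beta(r)\le e^2\beta(n)$. ∎

### C.3 Proof of Theorem 5

Call a block *vacant* if it has no primary. For a group $g$, let $\theta_u$ be the fraction of block $u$ that lies in $g$, so that $\sum_u\theta_u=b_g$. For a position $x$ in block $u$, let $X_g(x)$ indicate whether the first primary from $x$ onward, cyclically within the block, lies in $g$. If the block is vacant, set $X_g(x)=\theta_u$.

**Pointers.** Let $v_g(x)=\mathbb E_0X_g(x)$ and $w_g(x)=\mathrm{Var}_0X_g(x)\le v_g(x)$. We have $\sum_gv_g(x)=t$. By cyclic symmetry, $v_g$ averages to $\theta_u$ over block $u$.

Choose the pointers by Lemma 7, with the blocks as parts, all entries equal to $1/B$, and vectors $(v(x),w(x))$. The pointers are then independent of the labels and the pool, and they always satisfy
$$\Big|\sum_uv_g(y_u)-b_g\Big|\le4t,\qquad\sum_uw_g(y_u)\le\frac1B\sum_xw_g(x)+4t.\tag{7}$$

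**Monotonicity.** Given the seed of $\mathsf B$, each seat has a fixed ranking of $N$. Run the rule on $P\setminus\{j\}$ and on $P$. By induction over the seats, the unseated volunteers of the first run form a subset of those of the second. Hence $\mathsf B$ is ex-post monotone. By averaging over the pointers, $\mathsf A$ is pool monotone.

**The seated reserves.** Let $E$ be the event that there are more than $k$ reserves. Their expected number is $\lambda k\ge4k$, so $\mathbb P[E]\ge1-e^{-\alpha k/20}$. On $E$, each nonvacant block seats one of its own primaries, and each vacant block seats a reserve.

Let $\mathrm{vac}(I)$ and $\mathrm{res}(I)$ count the vacant blocks and the reserves in an arc $I$ of blocks. Let $o_u$ be the number of seats whose search for a reserve passes from block $u$ to block $u+1$. On $E$,
$$o_u=\big(o_{u-1}+\mathrm{vac}(u)-\mathrm{res}(u)\big)_+ .$$
Some reserve is unused, so $o$ vanishes at some block. Therefore
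$$o_u=\max_I\big(\mathrm{vac}(I)-\mathrm{res}(I)\big),\tag{8}$$
where $I$ ranges over the empty arc and the arcs ending at $u$. The seated reserves of block $u$ are the $o_{u-1}+\mathrm{vac}(u)-o_u$ of highest priority. This set depends neither on the pointers nor on the order of the seats.

**Rounding in rule $\mathsf A$.** On $E$, rule $\mathsf A$ seats these reserves. The marginal of a primary is the fraction of positions in her block from which she is the first primary. Rule $\mathsf A$ rounds these marginals by Lemma 7, with the nonvacant blocks as parts and with the group indicator vectors. Outside $E$, it draws pointers and follows $\mathsf B$.

**Fairness.** On $E$, the marginals of $\mathsf A$ are equivariant under rotating the cycle of blocks and under rotating any single block. These maps act transitively on the agents, and they preserve the law of primaries, reserves, and priorities. Hence, under either rule, $\mathbb P[i\in\mathit{Panel},E]=\mathbb P[E]\,k/n$ for all $i$.

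**Representation.** Fix $g$. On $E$, let
$$W=\#\{\text{seated reserves in }g\}-\sum_u\theta_u\,\mathrm{vac}(u),$$
and let $W=0$ outside $E$. On $E$,
$$|\mathit{Panel}\cap g|=\begin{cases}\frac1B\sum_xX_g(x)+W\pm2t&\text{for }\mathsf A,\\[2pt]\sum_uX_g(y_u)+W&\text{for }\mathsf B.\end{cases}\tag{9}$$
The next two lemmas control the terms of (9).

**Lemma 9.** *We have $\frac1B\sum_xw_g(x)\le C\sigma_{\mathsf B}^2$ and $\mathrm{Var}_0\big(\frac1B\sum_xX_g(x)\big)\le C\sigma_{\mathsf A}^2$.*

*Proof.* Let $d_x$ be the forward distance from $x$, cyclically within its block, to the first agent whose membership in $g$ differs from that of $x$. If there is none, let $d_x=\infty$.

Suppose that $d_x\le\ell\le B$. Then either $[x,x+\ell)$ contains a switch, or $x$ is among the last $\ell$ positions of a block containing a switch. By Lemma 6, at most $Ck^{1-1/t}$ blocks contain a switch, and
$$\#\{x:d_x\le\ell\}\le C\ell(n/\ell)^{1-1/t}+C\ell k^{1-1/t}\le Cn(\ell/n)^{1/t}.$$
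The final bound extends to $\ell>B$, since finite values of $d_x$ are below $B$. Summing over ranges of length $1/p$ gives
$$\Sigma:=\sum_xe^{-pd_x/2}\le\sum_{h\ge1}e^{-(h-1)/2}\,Cn\Big(\frac h{pn}\Big)^{1/t}\le Cn\mu^{-1/t}.$$

The value $X_g(x)$ differs from $\mathbf 1\{x\in g\}$ only if the $d_x$ positions starting at $x$ hold no primary. So $w_g(x)\le e^{-pd_x}$. The first claim follows from $\Sigma/B\le Ck\mu^{-1/t}$.

For the second claim, let $D_j$ be the change in $\sum_xX_g(x)$ when $j$ changes from a non-primary to a primary. If $d_j=\infty$, then $D_j=0$. Otherwise, $D_j=0$ unless the next $d_j-1$ positions hold no primary, which has probability at most $2e^{-pd_j}$.

Moreover, $|D_j|$ is at most the backward distance from $j$ to the previous primary, or $B$ if there is none. Conditioned on the event above, this distance is stochastically at most $d_j$ plus a geometric variable of mean $1/p$. Thus
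$$\mathbb E_0D_j^2\le C(d_j^2+p^{-2})e^{-pd_j}\le Cp^{-2}e^{-pd_j/2}.$$
By the Efron–Stein inequality, the variance in question is at most
$$B^{-2}\sum_jp\,\mathbb E_0D_j^2\le\frac{C\Sigma}{\lambda B}\le C\sigma_{\mathsf A}^2.\qquad∎$$

**Lemma 10.** *Under $\mathbb P_0$, we have $\|W\|_z\le Cz^{7/2}\sigma_{\mathsf A}$ for every $z\ge2$.*

*Proof.* By the symmetry used for fairness, all agents are equally likely to be seated reserves on $E$, and all blocks are equally likely to be vacant on $E$. There are as many seated reserves as vacant blocks. Hence $\mathbb E_0W=0$.

The variable $W$ is a function of $k$ independent inputs, namely the labels and relative priorities within each block. Resample block $u$ to obtain $W'$. Let $L\ge1$ be the largest length of an arc $I\ni u$ with $\mathrm{res}(I\setminus\{u\})\le|I|$. We claim that:

1. $|W-W'|\le4L^2$;
2. $W=W'$ if membership in $g$ is constant on blocks $u,\dots,u+L$;
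3. $W=W'$ if $L=1$ and block $u$ is vacant in neither sample.

If $L=k$, these are immediate from $|W|\le k$ and the definition of $W$. Suppose that $L<k$. Then both samples lie in $E$.

In either sample, an arc through $u$ with $\mathrm{vac}(I)>\mathrm{res}(I)$ has length at most $L$. By (8), $o_{u'}$ can therefore change only for $u'\in\{u,\dots,u+L-1\}$, and by at most $L$. Extending an arc that ends at $u-1$ to include $u$ also shows that $o_{u-1}\le L-1$.

Consequently, only blocks $u,\dots,u+L$ change their contribution to $W$. Block $u$ contributes a value in $[-1,L]$, and the contribution of each of the others changes by at most $2L$. This proves the first claim. If membership in $g$ is constant on these blocks, their contributions add up either to $0$ or to $o_{u-1}-o_{u+L}$, which is unchanged. This proves the second. In the third case, $o_{u-1}=o_u=0$ in both samples, so nothing changes.

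Block $u$ is vacant in at least one sample with probability at most $2e^{-\lambda}$. For $\ell\ge2$, there are at most $\ell$ arcs of length $\ell$ through $u$, and each holds $\lambda(\ell-1)\ge2\ell$ reserves outside $u$ in expectation. So $\mathbb P_0[L=\ell]\le\ell e^{-\lambda(\ell-1)/8}$. For all $\ell\ge1$, then,
$$\mathbb P_0[L=\ell,\ W\ne W']\le2\ell e^{-\lambda\ell/16}.$$

Let $\ell_u$ be the least $\ell\ge1$ such that membership in $g$ is not constant on blocks $u,\dots,u+\ell$, or $\infty$ if there is none. Using $\lambda\ge4$,
$$\mathbb E_0|W-W'|^z\le\sum_{\ell\ge\ell_u}(4\ell^2)^z\,2\ell e^{-\lambda\ell/16}\le(Cz^2)^ze^{-\lambda\ell_u/32}.$$
By Lemma 6, at most $C\ell k^{1-1/t}$ blocks have $\ell_u=\ell$.

Martingale differences $M_u$ satisfy $\|\sum_uM_u\|_z^2\le(z-1)\sum_u\|M_u\|_z^2$ for $z\ge2$ [21]. For the martingale that reveals the blocks in order, Jensen's inequality gives $\|M_u\|_z\le\|W-W'\|_z$. Since $\sum_{\ell\ge1}\ell e^{-y\ell}\le y^{-2}$ for $y>0$,
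$$\|W\|_z^2\le Cz^5k^{1-1/t}\sum_{\ell\ge1}\ell e^{-\lambda\ell/(16z)}\le\frac{Cz^7k^{1-1/t}}{\alpha^2}\le Cz^7\sigma_{\mathsf A}^2.\qquad∎$$

We can now finish the proof of Theorem 5. For rule $\mathsf B$, condition on the pointers. For either rule, under $\mathbb P_0$, the first term of (9) is a sum of $k$ independent variables in $[0,1]$. By (7) and Lemma 9, its mean is within $4t$ of $b_g$, and its variance is at most $C\sigma^2+4t$.

Together with Lemma 10 for $z=2$ and Lemma 8, this bounds the mean squared deviation on $E$ by $C(t+\sigma)^2$. The complement of $E$ contributes at most $k^2e^{-\alpha k/20}\le C$. This proves the error bound.

For the slack, apply Bernstein's inequality to the first term of (9). Apply Markov's inequality to $|W|^z$, with $z$ of order $\log(2m/\delta)$. Lemma 8 and a union bound over the $m$ groups give the claim.

### C.4 Populations Not Divisible by $k$

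Let $B=\lfloor n/k\rfloor$ and $n'=kB$. As part of the seed, choose $n'$ agents by Lemma 7, with a single part, entries $n'/n$, and the group indicator vectors. Form the blocks from these agents. The others appear only in the third tier of each ranking.

Since $n\ge r\ge20k$, we have $n'/n\ge19/20$. Hence $\lambda=\mu B/(4n)$ still lies in $[\alpha/5,\alpha/4]$, and the preceding analysis applies to the chosen agents. Each proportional share changes by at most $2tk/n'\le2t$. Each agent is chosen with probability $n'/n$ and is then seated with probability at least $(1-e^{-\alpha k/20})k/n'$. This completes the proof of Theorem 5. ∎
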